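\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Maximum likelihood estimation for cooperative sequential adsorption from a single unordered pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existing likelihood theory for cooperative sequential adsorption needs the order in which the particles arrived. We show that one picture of the surface is enough. In every dimension, at every finite exposure time and for every value of the rates, the likelihood of the unordered pattern is locally asymptotically normal with non-singular information, and its maximiser is asymptotically normal and efficient. No mixing of the hidden arrival times given the picture is assumed. We also estimate the interaction radius, and prove that even the jammed pattern determines the rates up to a common factor.
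\end{abstract}

\section{Introduction}

In cooperative sequential adsorption (CSA) particles stick irreversibly to a surface, at a rate that depends on the particles already present nearby (\cite{Evans}). Penrose and Shcherbakov considered the model in which a location with $k$ particles within distance $R$ has rate $\beta_k$, where $\beta_k=0$ for $k>N$. They proved that the maximum likelihood estimator (MLE) of the rates is consistent (\cite{PS1}) and asymptotically normal (\cite{PS2}); see also the survey \cite{Sch}. Their data are the particle positions {\it in order of arrival}. With such data the likelihood is explicit and the score is a martingale.

A micrograph of an adsorbed layer shows no order, and neither does a map of a colonised region. The numerical section of \cite{PS2} asks whether two sets of rates can be told apart from images, and observes that the visible differences fade near jamming. The estimates computed there use the order as well as the images. In this paper we use one image and nothing else.

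The likelihood of an image with $n$ points is a sum over $n!$ orders, and the martingale structure is lost. For random sequential adsorption (RSA, the case $N=0$, also known as the Mat\'ern III process), van Lieshout \cite{vL} studied existence and uniqueness of maximum likelihood estimators. Huber and Wolpert \cite{HW} and Rao, Adams and Dunson \cite{RAD} gave algorithms for inference with latent arrival times. We know of no limit theorem for this likelihood in dimension two or more, even for RSA. Central limit theorems for sums of local statistics of adsorption processes are available (\cite{PY,BYY}), but the log likelihood of an image is not known to be such a sum.

We prove local asymptotic normality (LAN) of the image likelihood at every parameter, for a general class of adsorption rules of finite range. For CSA we show that the information matrix is always non-singular, and that the MLE is asymptotically normal and efficient. We also give an estimator of $R$, whose estimation is listed as open in \cite[Section 2.2]{Sch}, and we show that the rates remain identifiable at jamming.

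\section{CSA as a model with missing data}

Le Cam and Yang \cite{LY} showed that LAN survives a loss of information which acts separately on independent observations. For hidden Markov chains, LAN and normality of the MLE rest on the fact that the hidden chain still mixes given the data (\cite{BR,BRR}). In several dimensions much less is known; see \cite{LMM} for mean-field models and a discussion. In our problem the arrival times, given the image, form a strongly interacting random field on a random graph, and we do not know whether this field mixes.

Some structure is certainly needed. Suppose that $\xi_1,\ldots,\xi_m$ are independent signs with mean $\theta$ and that only the products $\xi_i\xi_{i+1}$ are observed. The likelihood ratio of $\theta=u/\sqrt m$ to $\theta=0$ converges in law to $e^{-u^2/2}\cosh(uZ)$, with $Z$ standard normal, so LAN fails.

Our argument uses the direction of time. A small change of the dynamics at the last moment, which deposits a few extra particles, can be carried out by someone who sees only the image. We show that this forces the score of such a change to be asymptotically Gaussian {\it conditionally on the image}. We then show that the effect on the image of changing the rates at time $t$ is analytic in $t$, and that all its derivatives at the final time are differences of last-moment changes. Analytic continuation carries conditional normality back to time zero.

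\section{Notation and assumptions}

Fix $d\geq1$, $R>0$ and an integer $N\geq0$. Let $B(x,r)$ be the closed ball and $B_r=B(0,r)$. We write $A^r$ for the closed $r$-neighbourhood of $A\subset\R^d$, and $|A|$ for the volume of $A$, or its cardinality if $A$ is finite. For a locally finite set $\eta$ put $\nu(x,\eta)=|\eta\cap B(x,R)|$. Let $\Theta\subset\R^p$ be open.

\begin{assum}\label{A1}
The adsorption rate at $x$ in configuration $\eta$ is
$$\lambda_\theta(x,\eta)=\chi(x,\eta)\exp\psi_\theta(x,\eta),\qquad\theta\in\Theta.$$
Here $\chi$ and $\psi_\theta$ are measurable, translation invariant, and depend on $\eta$ only through $\eta\cap B(x,R)$. The function $\chi$ takes values in $\{0,1\}$ and vanishes if $\nu(x,\eta)>N$. The function $\psi_\theta$ is twice continuously differentiable in $\theta$. It and these derivatives are bounded uniformly in $(x,\eta)$, for $\theta$ in any compact set.
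\end{assum}

This allows, for example, hard spheres with any smoothly parametrised bounded interaction of finite range. By {\it CSA} we mean the case
\begin{equation}\label{csa}
\lambda_\theta(x,\eta)=\theta_{\nu(x,\eta)},\qquad (\theta_0,\ldots,\theta_N)\in\Theta=(0,\infty)^{N+1},
\end{equation}
with $\theta_k=0$ for $k>N$. We observe at time $1$. The model of \cite{PS1,PS2} with $\beta_0=1$ and unknown exposure time $T$ corresponds to $\theta_k=T\beta_k$.

Let $b$ bound the rates on the compact set of parameters under consideration. The {\it arrivals} form a unit Poisson process on $\R^d\times[0,\infty)\times[0,b]$. Start from $\eta_0=\emptyset$. At an arrival $(x,t,y)$, add $x$ to the configuration if $y<\lambda_\theta(x,\eta_{t-})$. The {\it history} $X$ is the set of accepted pairs $(x,t)$ with $t\leq1$, and $X_A$ is its part with $x\in A$. The {\it image} is $Y=\eta_1$, and the {\it jammed pattern} is $\eta_\infty=\bigcup_t\eta_t$. Probability is denoted by $\P_\theta$.

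Let $D_m$ be the cube of volume $m$ centred at the origin. The data are the unordered set
$$Y_m=Y\cap D_m.$$
Positive constants $c,C$ may change from line to line and never depend on $m$.

\medskip
{\bf Remark.} {\it In \cite{PS1,PS2} the process is confined to $D_m$ and stopped at a prescribed density below jamming. Here $D_m$ is a window onto an unbounded surface, and the counterpart of that restriction is that $T$ is finite. Neither $T$ nor the interaction is assumed small.}

\section{The results}

Let $\pi_m$ be the law of the unit Poisson process on $D_m$.

\begin{lm}\label{cont}
Under Assumption \ref{A1} the law of $Y_m$ has a density $L_m(y,\theta)$ with respect to $\pi_m$ which is continuous in $\theta$. For every $q\geq2$ and compact convex $K\subset\Theta$,
\begin{equation}\label{lip}
\int\big|L_m(y,\theta)^{1/q}-L_m(y,\theta')^{1/q}\big|^q\,\pi_m(dy)\leq C\big(\sqrt m\,|\theta-\theta'|\big)^q,\qquad\theta,\theta'\in K.
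\end{equation}
\end{lm}

We write $L_m(\theta)=L_m(Y_m,\theta)$ for the likelihood.

\begin{thr}\label{lan}
Under Assumption \ref{A1}, for every $\theta\in\Theta$ there are a non-negative definite matrix $J(\theta)$ and functions $\Delta_m$ of $Y_m$ such that, under $\P_\theta$, $\Delta_m\to{\cal N}(0,J(\theta))$ in distribution and, for every $u\in\R^p$,
$$\log\frac{L_m(\theta+u/\sqrt m)}{L_m(\theta)}=u^T\Delta_m-\frac12u^TJ(\theta)u+o_\P(1).$$
\end{thr}

Our main result is the next theorem.

\begin{thr}\label{main}
Consider CSA with known $R$ and $N$. Then $J(\theta)$ is positive definite for every $\theta\in(0,\infty)^{N+1}$. Let $\widehat\theta_m$ be a measurable maximiser of $L_m$ over a compact set $K\subset\Theta$. For every $\theta$ in the interior of $K$, under $\P_\theta$,
$$\sqrt m\,(\widehat\theta_m-\theta)=J(\theta)^{-1}\Delta_m+o_\P(1)\to{\cal N}\big(0,J(\theta)^{-1}\big)$$
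and $2\log\big(L_m(\widehat\theta_m)/L_m(\theta)\big)\to\chi^2_{N+1}$ in distribution.
\end{thr}

The expansion shows that $\widehat\theta_m$ is regular and attains the bound of the convolution theorem (\cite[Chapter 8]{vdV}). Hence the exposure time $\theta_0$ and the ratios $\beta_k=\theta_k/\theta_0$ are estimated efficiently. The last assertion gives confidence regions without any need to compute $J$.

Now let $R$ and $N$ be unknown. Let $d_k$ be the smallest diameter of a $k$-point subset of the observed pattern, and put
$$\widehat N=\max\{k:d_{k+1}\leq1/\log m\},\qquad\widehat R=d_{\widehat N+2},$$
with arbitrary values if there are too few points.

\begin{thr}\label{jam}
Consider CSA.

(a) Whether $Y_m$ or $\eta_\infty\cap D_m$ is observed, $\P_\theta(\widehat N=N)\to1$ and $\widehat R-R=O_\P(1/m)$.

(b) The law of $\eta_\infty$ determines $R$, $N$ and $\beta_1,\ldots,\beta_N$.
\end{thr}

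The jammed pattern is a translation-equivariant function of a Poisson process, so it is ergodic. Distinct ergodic laws are mutually singular. Thus, by (b), two different choices of $(R,N,\beta)$ can be told apart from one jammed image, with error probabilities tending to zero as $m\to\infty$. We do not prove normality of the MLE at jamming, or with $\widehat R$ in place of $R$.

\section{The model likelihood}

We begin with the usual locality estimates for adsorption processes (cf.\ \cite{PY}). They are uniform over compact sets of parameters.

A {\it chain} is a sequence of arrivals with decreasing times in $[0,1]$ and with consecutive positions at most $R$ apart. Whether an arrival is accepted is decided by the chains starting from it. The expected number of chains of $n$ steps starting over a bounded set $A$ is $b|A|(b|B_R|)^n/(n+1)!$. The same count works on any bounded time interval, so the process is well defined. It also gives
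\begin{equation}\label{loc}
\P(\mbox{some chain starting over $A$ leaves $A^r$})\leq C|A|e^{-r}.
\end{equation}
Off this event, $X_A$ is unchanged if we suppress arrivals or alter the rates outside $A^r$. Consequently, if events $E,E'$ are determined by $X_A,X_{A'}$, then
\begin{equation}\label{mix}
|\P(E\cap E')-\P(E)\P(E')|\leq C(|A|+|A'|)e^{-{\rm dist}(A,A')/3}.
\end{equation}
Both bounds also hold, uniformly in $\Lambda$, for the process with arrivals restricted to a bounded set $\Lambda$.

The history of that restricted process has a density, with respect to the unit Poisson process on $\Lambda\times[0,1]$, equal to $e^{|\Lambda|}$ times
\begin{equation}\label{dens}
\prod_{(x,t)\in X}\lambda_\theta(x,\eta_{t-})\,\exp\Big(-\int_0^1\!\!\int_\Lambda\lambda_\theta(x,\eta_t)\,dx\,dt\Big).
\end{equation}
The conditional density of $X_A$ given the rest is proportional to the part of (\ref{dens}) with $x\in A^R$, which involves only $X_{A^{2R}}$. By (\ref{loc}), the law of the history over any bounded set converges in total variation as $\Lambda\uparrow\R^d$. So the same conditional densities hold on $\R^d$. We call them the {\it local form} of (\ref{dens}).

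\medskip
{\it Proof of Lemma \ref{cont}.}
Let $L^\Lambda_m$ be the density of $Y_m$ for the process restricted to $\Lambda\supset D_m$. Its positivity set does not depend on $\theta$, and $\nabla\log L_m^\Lambda=\sum_z\E(S_z|Y_m)$. Here $S_z$ is the contribution of the unit cube at $z\in\mathbf Z^d$ to the gradient of the logarithm of (\ref{dens}).

A set of diameter at most $R$ holds at most $N+1$ particles. Hence each $S_z$ is bounded, and it has mean zero. The sum of $S_z$ over the cubes within distance $m^{1/d}$ of $D_m$ is the final value of a martingale with quadratic variation at most $Cm$. By Burkholder's inequality its $L^q$ norm is at most $C\sqrt m$. For a cube at distance $r\geq m^{1/d}$, (\ref{mix}) gives $\|\E(S_z|Y_m)\|_q\leq C(me^{-r/3})^{1/q}$, and these terms have a bounded sum. Thus $\|\nabla\log L^\Lambda_m\|_q\leq C\sqrt m$.

Integrating $\nabla(L^\Lambda_m)^{1/q}$ along a segment gives (\ref{lip}) for $L_m^\Lambda$, uniformly in $\Lambda$. By (\ref{loc}), $L_m^\Lambda$ converges in $L^1(\pi_m)$ to a density of $Y_m$, and Fatou's lemma gives (\ref{lip}). Kolmogorov's criterion with $q>p$ supplies a continuous version. \hfill$\Box$

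\medskip
A {\it local functional} of range $r\geq1$ is a bounded measurable function $f$ of $X_{B_r}$. Let $f_x$ be its value on the history shifted by $-x$. Use the Cauchy--Schwarz inequality for $|x|\leq4r$. For $|x|>4r$ use Davydov's inequality $|\Cov(f,f_x)|\leq C\alpha^{1/2}\|f\|_4^2$, where $\alpha$ is the bound in (\ref{mix}). This gives, for every bounded Borel set $A$,
\begin{equation}\label{var}
\int|\Cov(f,f_x)|\,dx\leq Cr^d\|f\|_4^2,\qquad\Var\int_Af_x\,dx\leq C|A|r^d\|f\|_4^2.
\end{equation}
Put
$$\la f,f'\ra=\int\Cov(f,f'_x)\,dx,\qquad W_m(f)=\frac1{\sqrt m}\int_{D_m}(f_x-\E f)\,dx.$$
Then $\E W_m(f)W_m(f')\to\la f,f'\ra$, and for every $q\geq 2$
\begin{equation}\label{clt}
\sup_{m\geq1}\|W_m(f)\|_q<\infty,\qquad W_m(f)\to{\cal N}(0,\la f,f\ra).
\end{equation}
Indeed, let $f^{(k)}$ be $f$ computed from the arrivals over $B_{r+k}$ only. By (\ref{loc}), $\|f^{(k+1)}-f^{(k)}\|_q\leq Ce^{-k/q}$. Splitting $W_m(f^{(k+1)}-f^{(k)})$ into $O((r+k)^d)$ sums of independent variables bounds its $L^q$ norm by $C(r+k)^de^{-k/q}$. This proves the moment bound, locally uniformly in $\theta$. It also reduces the limit theorem to the classical one for fields with finite range of dependence.

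\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

We assume Theorem \ref{lan} and use the method of Ibragimov and Has'minskii \cite{IH}. Let $K'\subset\Theta$ be a compact convex neighbourhood of $K$, and put $Z_m(u)=L_m(\theta+u/\sqrt m)/L_m(\theta)$. The Appendix shows that $J(\theta)$ is positive definite and that, for every $s>0$ and all large $m$,
\begin{equation}\label{hell}
\E Z_m(u)^{1/2}\leq C_s(1+|u|)^{-s}\qquad\mbox{whenever }\theta+u/\sqrt m\in K'.
\end{equation}

Take $q=2p+2$, and consider the unit lattice cubes which meet $\sqrt m(K-\theta)$. By (\ref{lip}) and Kolmogorov's criterion, the H\"older-$\frac12$ constant of $Z_m^{1/q}$ on each such cube has $q$th moment at most $C$. On a cube at distance between $j\geq1$ and $j+1$ from the origin, lay a grid of mesh $1/j$. If $Z_m\geq1$ somewhere on the cube, then either $Z_m^{1/q}\geq1/2$ at a grid point or the H\"older constant exceeds $c\sqrt j$. By (\ref{hell}) with $s=2p+1$, this has probability at most $Cj^{p-s}+Cj^{-q/2}\leq Cj^{-p-1}$. Since $Z_m(0)=1$, summing over the cubes shows that $\sqrt m(\widehat\theta_m-\theta)$ is tight.

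The H\"older bound also makes the expansion in Theorem \ref{lan} uniform over bounded sets of $u$. Its main term is a strictly concave quadratic with maximiser $J^{-1}\Delta_m$ and maximum $\frac12\Delta_m^TJ^{-1}\Delta_m$. Both limits follow. \hfill$\Box$

\subsection{Proof of Theorem \ref{lan}}

Fix $\theta$ and $u$, and write $\lambda=\lambda_\theta$. Let $H$ be the Hilbert space obtained from the local functionals and the form $\la\cdot,\cdot\ra$ by factoring out null vectors and completing. This is the space of fluctuation fields familiar from \cite{Spohn}. Its norm is written $\|\cdot\|$, without a subscript. By (\ref{var}) it is separable. Let $\Pi$ be the orthogonal projection onto the closure of the local functionals which depend only on $Y$, and put $v^\perp=v-\Pi v$.

For $v\in H$, choose local $f^k\to v$ and put $W_m(v)=W_m(f^{k(m)})$. If $k(m)\to\infty$ slowly enough, then $\|W_m(v)-W_m(f)\|_2\to\|v-f\|$ for every local $f$. Thus $W_m$ is linear up to errors which vanish in $L^2$. Its finite-dimensional laws converge to those of a centred Gaussian process $W$ with covariance $\la\cdot,\cdot\ra$. If $v=\Pi v$, we take the $f^k$ to depend only on $Y$ and remove from $D_m$ a boundary layer as wide as their range. Then $W_m(v)$ is a function of $Y_m$.

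A {\it test sequence} is a uniformly bounded sequence $\phi_m=\phi_m(Y_m)$. By separability, any subsequence has a further subsequence along which $(\phi_m,W_m)$ converges in finite-dimensional distributions, say to $(\phi,W)$. Call $v\in H$ {\it conditionally Gaussian} if every such limit, for every test sequence, satisfies
\begin{equation}\label{cg}
\E\big[\phi\,\exp\big(W(v^\perp)-\tfrac12\|v^\perp\|^2\big)\big]=\E\phi.
\end{equation}

Put $h=u^T\nabla\psi_\theta$ and $g(x,\eta)=\one_{D_1}(x)h(x,\eta)\lambda(x,\eta)$. For an interval $I\subset[0,1]$ define the local functional
$$S(I)=\sum_{(x,t)\in X:\ x\in D_1,\ t\in I}h(x,\eta_{t-})-\int_I\int g(x,\eta_t)\,dx\,dt .$$
The vector $\sigma=\sigma_u=S([0,1])\in H$ is linear in $u$. It represents the score of the full history.

\begin{lm}\label{key}
The vector $\sigma$ is conditionally Gaussian.
\end{lm}

We first deduce the theorem. With $e_1,\ldots,e_p$ the standard basis, define
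$$J(\theta)=\big(\la\Pi\sigma_{e_i},\Pi\sigma_{e_j}\ra\big)_{i,j=1}^p,\qquad\Delta_m=\big(W_m(\Pi\sigma_{e_i})\big)_{i=1}^p.$$
Let $\Lambda_m$ be the $\log^2m$-neighbourhood of $D_m$. Let $\P'_m$ be the law of the history with parameter $\theta+u/\sqrt m$ in $\Lambda_m$ and $\theta$ elsewhere. By (\ref{dens}) and (\ref{loc}), $Z_m=d\P'_m/d\P$ satisfies
$$\log Z_m=\sum_{(x,t)\in X_{\Lambda_m}}\log\big(1+h_m(x,\eta_{t-})\big)-\int_0^1\!\!\int_{\Lambda_m}(h_m\lambda)(x,\eta_t)\,dx\,dt,$$
where $h_m=\exp(\psi_{\theta+u/\sqrt m}-\psi_\theta)-1=h/\sqrt m+O(1/m)$.

Expand the logarithm. By the isometry for compensated sums, the linear part is $W_m(\sigma)+o_\P(1)$, and $\|\sigma\|^2=\E\int_0^1\int_{D_1}h^2\lambda$. By (\ref{var}) the quadratic part tends in probability to $-\|\sigma\|^2/2$. The remainder is $O(m^{-1/2})$. So
$$\log Z_m=W_m(\sigma)-\tfrac12\|\sigma\|^2+o_\P(1).$$
Both $Z_m$ and its limit have mean one, so $(Z_m)$ is uniformly integrable.

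Let $\widetilde Z_m=\exp(u^T\Delta_m-\frac12u^TJu)$. For $M>0$ take the test sequence
$$\phi_m={\rm sign}\big(\E(Z_m|Y_m)-\widetilde Z_m\big)\,\widetilde Z_m\one_{\{\widetilde Z_m\leq M\}}.$$
Then
$$\E\Big[\big|\E(Z_m|Y_m)-\widetilde Z_m\big|\,\one_{\{\widetilde Z_m\leq M\}}\Big]=\E\big[\phi_m(Z_m/\widetilde Z_m-1)\big].$$
We have $\log(Z_m/\widetilde Z_m)=W_m(\sigma^\perp)-\frac12\|\sigma^\perp\|^2+o_\P(1)$ and $|\phi_m|Z_m/\widetilde Z_m\leq Z_m$. So the right side tends to zero by Lemma \ref{key}, and $\E(Z_m|Y_m)-\widetilde Z_m\to0$ in probability. By (\ref{loc}), the laws of $Y_m$ under $\P_m'$ and $\P_{\theta+u/\sqrt m}$ differ by $o(1)$ in total variation. Hence $\E(Z_m|Y_m)-L_m(\theta+u/\sqrt m)/L_m(\theta)\to0$ in $L^1$. This proves Theorem \ref{lan}, given the lemma.

\medskip
{\it Proof of Lemma \ref{key}.}
On finite subsets $\alpha$ of $\R^d$, let $d\alpha$ be the measure equal to $dx_1\cdots dx_j/j!$ on sets of size $j$. Say that $\alpha$ is {\it addable} to $\eta$ if its points can be added one at a time, in some order, at positive rates.

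A {\it birth kernel} is a bounded measurable function $\mu(\eta,\alpha)\geq0$, $\alpha\neq\emptyset$, with the following properties for some $r$ and $k$. It depends on $\eta$ only through $\eta\cap B_r$. It vanishes unless $\alpha\subset B_r$, $|\alpha|\leq k$ and $\alpha$ is addable to $\eta$.

Call $a\in H$ {\it attainable} if there are a birth kernel $\mu$, possibly zero, constants $C_1\geq1$, $c_1>0$, and non-negative jump kernels $\kappa_n(X,dX')$, $n\geq1$, with three properties.
\begin{itemize}
\item[(i)] The kernel $\kappa_n$ has total mass at most $C_1$. It reads and alters the history only over $B_{C_1n}$.
\item[(ii)] There are local functionals $a_n$ of range $C_1n$ such that, for all bounded $F$,
$$\E\int\big(F(X')-F(X)\big)\kappa_n(X,dX')=\E(a_nF).$$
Moreover $|a_n|\leq C_1n^{C_1}$, $\|a_{n+1}-a_n\|_4\leq C_1e^{-c_1n}$, and $a_n\to a$ in $H$.
\item[(iii)] For $X$ outside an event of probability at most $C_1e^{-c_1n}$, the jumps which change the image take $Y$ to $Y\cup\alpha$ at rate exactly $\mu(Y,\alpha)\,d\alpha$.
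\end{itemize}
Kernels can be added and multiplied by positive constants, so the attainable vectors form a convex cone. Let ${\cal A}$ be its closed linear span. Lemma \ref{key} follows from Propositions \ref{p1} and \ref{p2} below.

\begin{prop}\label{p1}
Every vector in ${\cal A}$ is conditionally Gaussian.
\end{prop}

{\it Proof.} Let $a$ be attainable, let $f$ be a local functional, and let $\phi_m$ be a test sequence with $|\phi_m|\leq1$.

\smallskip
{\it Step 1: a bound on correlations with the image.} We claim that
\begin{equation}\label{proj}
\limsup_m|\E\,\phi_mW_m(f)|\leq C\|\Pi f\|,
\end{equation}
with $C$ independent of $f$. Indeed, $\phi_m$ is itself a local functional of $Y$, of range $Cm^{1/d}$. By (\ref{var}),
$$|\la f,\phi_m\ra|=|\la\Pi f,\phi_m\ra|\leq C\sqrt m\,\|\Pi f\|.$$
On the other hand,
$$\la f,\phi_m\ra=\sqrt m\,\E\,\phi_mW_m(f)+\int_{\R^d\setminus D_m}\Cov(f_x,\phi_m)\,dx.$$
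The set $\Lambda_m\setminus D_m$ has volume $o(m)$, so by (\ref{var}) it contributes $o(\sqrt m)$ to the integral. The rest contributes $o(1)$ by (\ref{mix}). This proves (\ref{proj}).

\smallskip
{\it Step 2: a random perturbation of the history.} Put $n=\lceil\log^2m\rceil$. Fill all but $o(m)$ of the volume of $D_m$ with disjoint cubes of side $n^2$, called cells. The {\it core} $O_j$ of cell $j$ consists of its points at distance more than $2C_1n$ from its boundary. Let $\kappa_{n,x}$ be $\kappa_n$ translated to $x$. Given $X$, and independently in each cell, make one jump according to the sub-probability kernel
$$m^{-1/2}\int_{O_j}\kappa_{n,x}(X,\cdot)\,dx,$$
and with the remaining probability do nothing. Call the result $X'$.

Put $A_j=\int_{O_j}(a_n)_x\,dx$. By (ii), the operation in cell $j$ multiplies $\P$ by $1+A_j/\sqrt m$. It does not change $A_i$ for $i\neq j$. Applying the operations one after another, we see that the law of $X'$ has density
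$$Z'_m=\prod_j(1+A_j/\sqrt m)$$
with respect to $\P$.

We have $\E a_n=0$. Compare $a_n$ with a fixed $a_{n_0}$ by applying (\ref{var}) to the successive differences, and then let $n_0\to\infty$. This gives $m^{-1/2}\sum_jA_j-W_m(a)\to0$ in $L^2$, and $\E A_j^2/n^{2d}\to\|a\|^2$. The $A_j$ are identically distributed and bounded by a power of $\log m$. They depend on regions at least $2n$ apart. So (\ref{mix}) gives $m^{-1}\sum_jA_j^2\to\|a\|^2$ in $L^2$. Therefore
\begin{equation}\label{zprime}
\log Z'_m=W_m(a)-\tfrac12\|a\|^2+o_\P(1),
\end{equation}
and $(Z'_m)$ is uniformly integrable.

\smallskip
{\it Step 3: the perturbation shifts fluctuations by a constant.} Let
$$U_m=m^{-1/2}\sum_j\int_{O_j}(f_x-\E f)\,dx,$$
so that $U_m-W_m(f)\to0$ in $L^2$. Write $U_m(X')-U_m(X)=m^{-1/2}\sum_j\xi_j$, where $\xi_j$ is the change in the $j$th integral. Given $X$, the $\xi_j$ are independent. They are bounded by $Cn^{2d}$, and each is non-zero with probability at most $Cn^{2d}/\sqrt m$. Their conditional means depend on regions at least $2n$ apart. By (\ref{mix}), $\Var\sum_j\xi_j=o(m)$. So there are constants $c_m$ such that
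\begin{equation}\label{shift}
U_m(X')-c_m-U_m(X)\to0\quad\mbox{in }L^2.
\end{equation}
By (\ref{zprime}) and Le Cam's third lemma, $U_m(X')\to{\cal N}(\la f,a\ra,\|f\|^2)$. Since $U_m(X)\to{\cal N}(0,\|f\|^2)$, it follows that $c_m\to\la f,a\ra$.

\smallskip
{\it Step 4: the perturbation can be made from the image alone.} Let $Y'_m$ be the image of $X'$ in $D_m$. Compare its conditional law given $X$ with the law obtained by using the birth kernel $\mu$ in place of $\kappa_n$. The latter law depends only on $Y_m$. By (iii), the expected total variation distance between the two is at most $C\sqrt m\,e^{-c_1n}\to0$. Hence there is a test sequence $|\widetilde\phi_m|\leq1$ with $\E(\phi_m(Y'_m)|X)-\widetilde\phi_m(Y_m)\to0$ in $L^2$. By (\ref{shift}),
$$\E\big[Z'_m\phi_m(U_m-c_m)\big]=\E\big[\phi_m(Y'_m)(U_m(X')-c_m)\big]=\E\big[\widetilde\phi_mW_m(f)\big]+o(1).$$
The variables on the left are uniformly integrable, because $(Z'_m)$ is and $\E Z'_m(U_m-c_m)^2$ is bounded. By (\ref{proj}), every limit $(\phi,W)$ satisfies
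$$\Big|\E\big[\phi\,e^{W(a)-\|a\|^2/2}\,(W(f)-\la f,a\ra)\big]\Big|\leq C\|\Pi f\|.$$

Let $f\to a^\perp$ in $H$; the right side tends to zero. Apply the resulting identity to the test sequence $\phi_m\min(e^{-W_m(\Pi a)},M)$ and let $M\to\infty$. Finally, replace $a$ by $ta$. We obtain
$$\E\big[\phi\,e^{tW(a^\perp)}\big(W(a^\perp)-t\|a^\perp\|^2\big)\big]=0,\qquad t>0.$$
Thus the left side of (\ref{cg}), with $v=ta$, has zero derivative in $t$. So (\ref{cg}) holds for all attainable vectors.

If $a$ and $a'$ are attainable, the left side of (\ref{cg}) with $v=ta+t'a'$ extends to an entire function of $(t,t')$. It is constant for $t,t'>0$, and hence for all real $t,t'$. This covers the linear span of the cone. The exponential in (\ref{cg}) is continuous from $H$ to $L^1$, which covers the closure. \hfill$\Box$

\begin{prop}\label{p2}
The vector $\sigma$ belongs to ${\cal A}$.
\end{prop}

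{\it Proof.}
{\it Step 1: clusters in a short time interval.} Let $I=[s,s+\delta]\subset[0,1]$ and $\eta=\eta_s$. Take any $\rho$ with $B_\rho\supset D_1^R$. Join two particles born during $I$ if they are at most $2R$ apart. Let the {\it cluster} $\gamma$ be the set of positions in the components which meet $B_\rho$.

The particles born during $I$ form a subset of a Poisson process of intensity $b\delta$. So $|\gamma|$ is dominated by the total progeny of a branching process with a Poisson number of ancestors and Poisson offspring of mean $\eps=b\delta|B_{2R}|$. One ancestor has total progeny $n$ with probability $e^{-\eps n}(\eps n)^{n-1}/n!\leq(e\eps)^n/\eps$. Put $c_0=b|B_R|$. We can therefore fix $\delta\in(0,1)$, {\it independently of $\rho$}, such that $e^{3c_0\delta}\leq3/2$ and
\begin{equation}\label{tail}
\P(|\gamma|\geq n)\leq C_\rho5^{-4n}.
\end{equation}

For $\alpha\subset\gamma$ put
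$$V(\alpha)=\int\big(\lambda(x,\eta\cup\alpha)-\lambda(x,\eta)\big)\,dx,\qquad\mbox{so that }|V(\alpha)|\leq c_0|\alpha|.$$
Let ${\cal F}$ be generated by $\gamma$ and by the positions and birth times of all other particles. No location is within $R$ both of $\gamma$ and of another particle born during $I$. By the local form of (\ref{dens}), the birth times $(t_x)\in I^\gamma$ have, given ${\cal F}$, a density proportional to
\begin{equation}\label{times}
\prod_{x\in\gamma}\lambda(x,\eta\cup\gamma_{t_x-})\,\exp\Big(-\int_IV(\gamma_t)\,dt\Big),\qquad\gamma_t=\{x\in\gamma:t_x\leq t\}.
\end{equation}
The event $\{|\gamma|=n\}$, and this density on that event, are determined by the history over $B_{\rho+2Rn}$.

Define matrices $Q$ and $G$, indexed by the subsets of $\gamma$, by
\begin{align*}
Q(\alpha,\alpha\cup\{x\})&=\lambda(x,\eta\cup\alpha),&Q(\alpha,\alpha)&=-V(\alpha),\\
G(\alpha,\alpha\cup\{x\})&=g(x,\eta\cup\alpha),&G(\alpha,\alpha)&=-\int g(y,\eta\cup\alpha)\,dy,
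\end{align*}
for $x\in\gamma\setminus\alpha$, with all other entries zero. For $\alpha\subset\alpha'$, $j=|\alpha'\setminus\alpha|$ and complex $z$,
\begin{equation}\label{exp}
e^{zQ}(\alpha,\alpha')=\sum\ \prod_{i=1}^jQ(\alpha_{i-1},\alpha_i)\ z^j\int\exp\Big(-z\sum_{i=0}^jr_iV(\alpha_i)\Big)\,dr.
\end{equation}
The sum is over the sequences $\alpha=\alpha_0\subset\cdots\subset\alpha_j=\alpha'$ which add one point at a time. The integral is over the simplex $r_i\geq0$, $\sum r_i=1$, with total mass $1/j!$. Put $w_t(\alpha)=e^{tQ}(\emptyset,\alpha)$. The normalising constant of (\ref{times}) is $w_\delta(\gamma)$.

Splitting (\ref{times}) at time $t$ gives, for any interval $I'\subset I$,
\begin{equation}\label{az}
\E(S(I')|{\cal F})=\int_{I'}a(t)\,dt,\qquad a(z)=\frac{\big(e^{(z-s)Q}\,G\,e^{(s+\delta-z)Q}\big)(\emptyset,\gamma)}{w_\delta(\gamma)}.
\end{equation}

\smallskip
{\it Step 2: analyticity.} Let $n=|\gamma|$, and let $P_\gamma$ be the sum of the products in (\ref{exp}) for $(\alpha,\alpha')=(\emptyset,\gamma)$. Then $w_\delta(\gamma)\geq P_\gamma\delta^ne^{-c_0\delta n}/n!$. Suppose that $|z-s|+|s+\delta-z|<2\delta$; this ellipse is a neighbourhood of $I$. Since $|g|\leq C\lambda$ and $|G(\alpha,\alpha)|\leq C$, formula (\ref{exp}) and the binomial theorem bound the numerator in (\ref{az}) by
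$$CP_\gamma\,e^{2c_0\delta n}\,\frac{(2\delta)^n+n(2\delta)^{n-1}}{n!}.$$
Hence $|a(z)|\leq C(n+1)3^n\leq C4^n$. By (\ref{var}) and (\ref{tail}), the local functional $a(z)\one_{\{|\gamma|=n\}}$ has norm at most $C(n+1)^{d/2}(4/5)^n$ in the complexification of $H$. It is analytic in $z$ with values in that space, by Cauchy's estimates. So
$$a(z)=\sum_na(z)\one_{\{|\gamma|=n\}}$$
defines an analytic vector-valued function on the ellipse, which may be differentiated term by term.

\smallskip
{\it Step 3: changes which leave the image fixed.} The variable $f=S(I')-\E(S(I')|{\cal F})$ is bounded, say by $M>0$. Define $\kappa_n$ as follows. If $|\gamma|\leq n$, then at rate $M$ redraw the birth times of $\gamma$ from the law (\ref{times}) multiplied by $1+f/M$. Properties (i)--(iii) hold with $\mu=0$ and $a_n=f\one_{\{|\gamma|\leq n\}}$. Therefore
\begin{equation}\label{invis}
S(I')-\int_{I'}a(t)\,dt\in{\cal A}.
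\end{equation}

\smallskip
{\it Step 4: extra births in the last interval.} Now let $I=[1-\delta,1]$. Let $\mu$ be a birth kernel with constants $r,k$, and suppose that $\rho\geq r+2R$. We claim that
\begin{equation}\label{amu}
a^\mu=\sum_{\emptyset\neq\alpha\subset\gamma}\mu(Y\setminus\alpha,\alpha)\frac{w_\delta(\gamma\setminus\alpha)}{w_\delta(\gamma)}-\int\mu(Y,\alpha)\,d\alpha
\end{equation}
is attainable. As a vector of $H$ it means $\sum_na^\mu\one_{\{|\gamma|=n\}}$.

Suppose that $\mu(Y\setminus\alpha,\alpha)>0$, and put $\tau=\delta/(|\gamma|+1)$. The sets $Y$ and $\eta\cup\gamma$ agree in $B_\rho$, so $\alpha$ is addable to $\eta\cup(\gamma\setminus\alpha)$. Positive rates are bounded below. Hence (\ref{exp}) gives
\begin{equation}\label{ratio}
w_\delta(\gamma)\geq w_{\delta-\tau}(\gamma\setminus\alpha)\,e^{\tau Q}(\gamma\setminus\alpha,\gamma)\geq c\,w_\delta(\gamma\setminus\alpha)\,\tau^k.
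\end{equation}
The number of particles in $B_r$ is bounded, so $|a^\mu|\leq C(|\gamma|+1)^k$.

Define $\kappa_n$ as follows. At rate $\mu(Y,\alpha)\one_{\{|\gamma|+|\alpha|\leq n\}}d\alpha$, add $\alpha$ and redraw the birth times of $\gamma\cup\alpha$ from (\ref{times}). By (\ref{ratio}) this law is well defined. Properties (i) and (iii) follow from (\ref{tail}).

To check (ii), integrate the birth times of $\gamma$ out of the local form of (\ref{dens}). Nothing is born after $I$. So the pair consisting of $\gamma$ and the rest of the history has density $w_\delta(\gamma)$ times a factor not involving $\gamma$, on the set of pairs for which $\gamma$ is the cluster. Since $\rho\geq r+2R$, this set is preserved when points of $B_r$ are added to or removed from $\gamma$. The change of variables
$$\iint F(\gamma,\alpha)\,d\alpha\,d\gamma=\int\sum_{\alpha\subset\gamma}F(\gamma\setminus\alpha,\alpha)\,d\gamma$$
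now gives the identity in (ii). Here $a_n$ is (\ref{amu}) with $\one_{\{|\gamma|\leq n\}}$ inserted in the sum and $\one_{\{|\gamma|+|\alpha|\leq n\}}$ in the integral. We have $|a_n|\leq Cn^k$, and $a_n=a^\mu$ when $|\gamma|\leq n-k$. The rest of (ii) follows from (\ref{tail}) and (\ref{var}).

\smallskip
{\it Step 5: derivatives at the final time.} On bounded local functions of a configuration define
\begin{align*}
{\cal L}F(\omega)&=\int\lambda(x,\omega)\big(F(\omega\cup\{x\})-F(\omega)\big)\,dx,\\
{\cal M}_0F(\omega)&=\int g(x,\omega)\big(F(\omega\cup\{x\})-F(\omega)\big)\,dx,
\end{align*}
and ${\cal M}_{k+1}={\cal L}{\cal M}_k-{\cal M}_k{\cal L}$. Then ${\cal M}_k1=0$, and ${\cal M}_kF(\omega)=\int\mu_k(\omega,\alpha)F(\omega\cup\alpha)\,d\alpha$, where $\alpha=\emptyset$ is now included. Writing $\alpha_x=\alpha\setminus\{x\}$, the signed kernels satisfy
\begin{align}
\mu_{k+1}(\omega,\alpha)={}&\sum_{x\in\alpha}\big[\lambda(x,\omega)\mu_k(\omega\cup\{x\},\alpha_x)-\mu_k(\omega,\alpha_x)\lambda(x,\omega\cup\alpha_x)\big]\nonumber\\
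&+\mu_k(\omega,\alpha)\int\big(\lambda(y,\omega\cup\alpha)-\lambda(y,\omega)\big)\,dy.\label{rec}
\end{align}
By induction, $\mu_k$ is bounded and vanishes unless $|\alpha|\leq k+1$ and $\alpha$ is addable to $\omega$. It is also local. Indeed, suppose that $\mu_k$ depends only on $\omega\cap B_r$ and vanishes unless $\alpha\subset B_r$. Then the bracket in (\ref{rec}) vanishes for $x\notin B_{r+R}$, so $\mu_{k+1}$ has the same properties with $r+2R$. Thus the positive and negative parts $\mu_k^\pm$, restricted to $\alpha\neq\emptyset$, are birth kernels.

Fix $k$, and take $\rho$ large enough for Step 4 to apply to $\mu_k^\pm$. Let $G_0=G$ and $G_{j+1}=QG_j-G_jQ$. By (\ref{rec}), $G_k(\alpha,\alpha')=\mu_k(\eta\cup\alpha,\alpha'\setminus\alpha)$ for $\alpha\subset\alpha'$. Differentiating (\ref{az}) $k$ times at $z=s+\delta=1$ gives
$$a^{(k)}(1)=\frac{(e^{\delta Q}G_k)(\emptyset,\gamma)}{w_\delta(\gamma)}=\sum_{\alpha\subset\gamma}\mu_k(Y\setminus\alpha,\alpha)\frac{w_\delta(\gamma\setminus\alpha)}{w_\delta(\gamma)}.$$
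Since ${\cal M}_k1=0$, the term $\alpha=\emptyset$ equals $-\int_{\alpha\neq\emptyset}\mu_k(Y,\alpha)\,d\alpha$. Hence
\begin{equation}\label{deriv}
a^{(k)}(1)=a^{\mu_k^+}-a^{\mu_k^-}\in{\cal A}.
\end{equation}

\smallskip
{\it Step 6: continuation to time zero.} Let $v\in H$ be orthogonal to ${\cal A}$, and put $\Psi(t)=\la v,S([0,t])\ra$. By (\ref{invis}), $\Psi'(t)=\la v,a(t)\ra$ on each interval $I$ of length $\delta$, whichever $\rho$ is used. By Step 2, $\Psi$ is real analytic on the closed interval $[0,1]$. By (\ref{deriv}), with $\rho$ chosen separately for each $k$, all derivatives of $\Psi$ vanish at $t=1$. So $\Psi$ is constant, and $\la v,\sigma\ra=\Psi(1)=\Psi(0)=0$. As ${\cal A}$ is closed, $\sigma\in{\cal A}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{jam}}

Call an arrival {\it low} if its third coordinate is less than $\min_{k\leq N}\theta_k$. A low arrival is accepted whenever it has at most $N$ neighbours.

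\medskip
{\it Part (a).} We always have $d_{N+2}>R$. The window contains $cm$ disjoint cubes of side $10R$, and the arrivals over them are independent.

With probability at least $c(\log m)^{-d(N+1)}$, the arrivals over a given cube up to time $1$ are exactly $N+1$ low ones in a central ball of diameter $1/\log m$. All are accepted. Hence $\P(\widehat N=N)\to1$.

For small $\eps$, with probability at least $c\eps$ these arrivals are instead $N+2$ low ones of the following form. The first lies within $R$ of the centre. The last is at a distance in $(R,R+\eps)$ from the first. The others lie within $R/10$ of the midpoint of these two. Again all are accepted, and their diameter is less than $R+\eps$. So $\P(d_{N+2}\geq R+\eps)\leq e^{-cm\eps}$, which proves (a).

\medskip
{\it Part (b).} By (a), the law of $\eta_\infty$ determines $R$ and $N$. Rescale so that $R=1$, and fix $k<N$. It suffices to recover $\theta_N/\theta_k$. We use the idea, due to Pomeau \cite{Pom} and Swendsen \cite{Sw} for RSA, that small holes are filled late and in isolation.

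\smallskip
{\it Step 1: a covering.} There is a finite set $A\subset B_4$, with mutual distances greater than $1$, and a subset $A_0\subset A$ on the unit sphere, with two properties. The open unit balls centred on $A_0$ cover $B_1\setminus\{0\}$, and those centred on $A$ cover $B_3\setminus\{0\}$.

To see this, call an affinely independent set {\it critical} if its circumradius, within its affine hull, is $1$. For $d=1$ take $A_0=\{\pm1\}$. For $d\geq2$, choose points of the unit sphere successively, each outside the closed unit balls about the earlier ones, until these balls cover the sphere. Do this so that no subset of $A_0\cup\{0\}$ containing $0$ is critical. At each step this excludes a null set, since each squared circumradius is a rational function of the new point which is not identically $1$ on the sphere.

Suppose that a point $x$ of the sphere lies in no open ball. Consider the centres at distance exactly $1$ from $x$. Their components orthogonal to $x$ have $0$ in their convex hull, since otherwise $x$ could be moved along the sphere out of all the closed balls. So $x/2$ is a convex combination of these centres. A maximal linearly independent subset of them, together with $0$, is then critical with circumcentre $x$. This is a contradiction. By convexity the open balls cover $B_1\setminus\{0\}$.

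Continue adding uncovered points of the interior of $B_4$, creating no new critical subset of $A$, until the closed balls cover that interior. Suppose that $1<|x|\leq3$ and that $x$ lies in no open ball. Then $x$ is in the convex hull of the centres at distance $1$ from it. By Carath\'eodory's theorem it is in the convex hull of a critical set. That set must lie in $A_0$, which contradicts $|x|>1$.

By compactness we can fix $\delta\in(0,1/2)$ with three properties. The points of $A$ are more than $1+2\delta$ apart. Every $x$ with $1/10\leq|x|\leq1+\delta$ is within $1-\delta$ of $A_0$. Every $x$ with $1/10\leq|x|\leq3$ is within $1-\delta$ of $A$.

\smallskip
{\it Step 2: a small hole.} Every unit vector has scalar product greater than $1/2$ with some $a\in A_0$. So the polytope $P=\{y:y\cdot a<1\mbox{ for all }a\in A_0\}$ lies in $B_2$. Fix $e\in A_0$, and let $c_\pm>0$ be the volumes of $P\cap\{\pm y\cdot e>0\}$.

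For small $\eps$, attach to each $a\in A_0$ a list of $N+1$ {\it slots} $B((1+s\eps)a,\eps^2)$, with repetitions. For $a\neq e$ all have $s=1$. For $a=e$, there are $k$ with $s=-3$, $N-k$ with $s=0$, and one with $s=1$. A {\it wall} is a set of $M=(N+1)|A_0|$ points, one in each listed slot. Put
$$O=B_{3\eps},\qquad U=B_{1+\delta}\cup\bigcup_{a\in A_0}B(a,1+\delta).$$

For small $\eps$, a wall gives at least $N+1$ neighbours to every $x\in B_{1+\delta}\setminus O$. For $|x|\geq1/10$ this follows from the choice of $\delta$. Otherwise choose $a$ with $x\cdot a\geq|x|/2$. The squared distance from $x$ to any point in a slot of $a$ is at most $1+|x|^2-(1-3\eps)|x|+2\eps+O(\eps^2)<1$.

For $x=\eps y\in O$, the squared distance to a point in a slot of $a$ is $1+2\eps(s-y\cdot a)+O(\eps^2)$. Let $V_j$ be the volume of the part of $O$ with exactly $j$ neighbours in the wall. Uniformly over walls, as $\eps\to0$,
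\begin{equation}\label{vol}
\eps^{-d}V_N\to c_+,\qquad\eps^{-d}V_k\to c_-,\qquad\eps^{-d}V_j\to0\ \mbox{ for all other }j\leq N.
\end{equation}

\smallskip
{\it Step 3: the hole is filled after the wall.} Let $E$ be the event that $\eta_\infty\cap(U\setminus O)$ is a wall. With probability at least $c\eps^{2dM}$, the arrivals over $B_6$ up to time $1$ are all low, and consist of a wall and of $N+1$ points in each $B(a,\delta)$, $a\in A\setminus A_0$. All are accepted, the latter points lie outside $U$, and no further birth in $U\setminus O$ is possible. Hence $\P(E)\geq c\eps^{2dM}$.

Let $\tau$ be the first time at which $\eta_t\cap(U\setminus O)$ is a wall, and let $E'=\{\tau<\infty,\ \eta_\tau\cap O=\emptyset\}$. While $\eta_t\cap(U\setminus O)$ is a proper subset of a wall, the slots of some $a\in A_0$ hold at most $N$ points. Every $x\in B(a,\delta)$ with $|x|>1+\delta/2$ then has at most $N$ neighbours. So births which rule out $E$ occur at rate at least $c$. Births in the slots occur at rate at most $C\eps^{2d}$, and births in $O$ at rate at most $C\eps^d$.

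On $E\setminus E'$, the $M$ slot births and the first birth in $O$ all occur from such states, and no birth ruling out $E$ occurs. Conditioning successively on these births gives $\P(E\setminus E')\leq C\eps^{2dM+d}$. Thus $\P(E'|E)\to1$.

On $E'$, nothing is born in $B_{1+\delta}\setminus O$ after time $\tau$. Given the past at $\tau$, the evolution in $O$ is therefore independent of the evolution outside $O$, which decides $E$. Let $F\subset E$ be the event that some point of $\eta_\infty\cap O$ has exactly $N$ neighbours in the wall. Any two points of $O$ are neighbours, so on $E'$ such a point must be the first one born in $O$. The first point has this property with probability $\theta_NV_N/\sum_{j\leq N}\theta_jV_j$. By (\ref{vol}),
$$\lim_{\eps\to0}\P(F|E)=\frac{c_+\theta_N}{c_+\theta_N+c_-\theta_k}.$$
The events $E$ and $F$ depend only on $\eta_\infty$, and $c_\pm$ do not depend on $\theta$. So the law of $\eta_\infty$ determines $\theta_N/\theta_k$ for every $k<N$. \hfill$\Box$

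\section*{Appendix. Non-singularity of the information in an image}

Consider CSA, and let $K'\subset(0,\infty)^{N+1}$ be compact and convex. For $\eps<R/2$ and $0\leq k\leq N+1$, let $E_k$ be the event that $Y$ has exactly $k$ points in $B_{2R+\eps}$, all lying in $B_\eps$. We claim that for $\eps$ small enough
\begin{equation}\label{sep}
\max_k|\P_\theta(E_k)-\P_{\theta'}(E_k)|\geq c|\theta-\theta'|,\qquad\theta,\theta'\in K'.
\end{equation}

An empty annulus shields its inside from its outside (cf.\ \cite{Evans}). Precisely, the local form of (\ref{dens}) gives
$$\frac{\P_\theta(E_k)}{\P_\theta(E_0)}=\frac1{k!}\int_{(B_\eps)^k}w_1(\{x_1,\ldots,x_k\})\,dx_1\cdots dx_k,$$
where $w_1$ is computed from (\ref{exp}) with $\eta=\emptyset$. Each product of rates there equals $\theta_0\cdots\theta_{k-1}$. With $v=|B_R|$, each $V(\alpha)$ is a linear form in $\theta$ whose coefficients are within $O(\eps)$ of those of $v(\theta_{|\alpha|}-\theta_0)$.

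Let $p_k(\theta)$ be the probability that a pure birth chain with rates $v\theta_0,\ldots,v\theta_N,0$, started at $0$, is in state $k$ at time $1$. Comparing with (\ref{exp}), we find that as $\eps\to0$
\begin{equation}\label{c1}
\Big(\frac v{|B_\eps|}\Big)^k\,\frac{\P_\theta(E_k)}{\P_\theta(E_0)}\to\frac{p_k(\theta)}{p_0(\theta)},\qquad k=1,\ldots,N+1,
\end{equation}
uniformly on $K'$ together with first derivatives.

Since $\sum_kp_k=1$, the ratios on the right determine smoothly the numbers
$$\sum_{j>k}p_j(\theta)=\P\Big(\frac{\zeta_0}{v\theta_0}+\cdots+\frac{\zeta_k}{v\theta_k}\leq1\Big),\qquad k=0,\ldots,N,$$
where the $\zeta_j$ are independent standard exponential variables. The $k$th number depends only on $\theta_0,\ldots,\theta_k$ and has a strictly positive derivative in $\theta_k$. So the limit map in (\ref{c1}) is injective with invertible Jacobian. By compactness it satisfies a lower Lipschitz bound on $K'$. As $K'$ is convex, such a bound survives a small $C^1$ perturbation. Finally $\P_\theta(E_0)\geq\exp(-b|B_{2R+\eps}|)$, and (\ref{sep}) follows.

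Now let $\theta'=\theta+u/\sqrt m\in K'$, and choose $k$ attaining the maximum in (\ref{sep}). Average the translates of $\one_{E_k}$ which are determined by $Y_m$. Test $\theta$ against $\theta'$ by choosing the parameter whose mean is closer to this average. By (\ref{clt}) and (\ref{sep}), for every $q\geq2$ both error probabilities are at most $C_q|u|^{-q}$. Applying the Cauchy--Schwarz inequality on the acceptance region and on its complement gives
$$\int\sqrt{L_m(y,\theta)L_m(y,\theta')}\,\pi_m(dy)\leq2C_q^{1/2}|u|^{-q/2}.$$
This proves (\ref{hell}). Let $m\to\infty$, with $\theta$ in the interior of $K'$. Theorem \ref{lan} and Fatou's lemma give
$$\exp\big(-u^TJ(\theta)u/8\big)\leq C(1+|u|)^{-1}\qquad\mbox{for all }u\in\R^{N+1}.$$
Hence $J(\theta)$ is positive definite.

\end{document}
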